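\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\gap}{\operatorname{gap}}

\title{Neural Policy Gradient Methods:\\ Sharp Limits of Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Cai, Yang, and Wang (2019) proved global optimality for policy gradient methods whose two-layer ReLU actor stays within distance $R$ of a random initialization. Their hypotheses tie the Markov decision process (MDP) to the random network. We determine what can be guaranteed for a fixed MDP whose action-value functions have bounded neural tangent norm. First, every stationary point of a wide actor has optimality gap $O(\varphi/R)$, where $\varphi$ is its concentrability coefficient. This order is attained for all $\varphi$ up to order $R$. Second, tuning the temperature gains little. In input dimension $d\ge4$, the worst-case gap of the \emph{best} policy at inverse temperature $\tau$ is $\Theta(1/(\tau R)+R^{-d/(d-3)})$. The lower bound holds on a single MDP for all large widths, and the floor $R^{-d/(d-3)}$ holds up to a logarithm for all widths. On that MDP no policy in the class is noticeably better than a coin flip. The reason is that the initialization gives every actor in the ball a margin on most states, which caps the metric entropy of the policy class regardless of width and temperature.
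\end{abstract}

\section{Introduction}

Policy gradient methods \citep{sutton} improve a parameterized policy by ascending its expected total reward. \citet{wang} study the case where the policy is the softmax of a wide two-layer ReLU network whose weights stay within distance $R$ of a random initialization. They give two global guarantees. Stationary points are optimal if a certain density ratio is representable, and natural policy gradient approaches the optimum at rate $1/\sqrt T$. In both, $R$ is a constant and the gap vanishes as the other resources grow.

The hypotheses of both guarantees involve the random network. The first concerns the density ratio between the optimal policy and the stationary point itself. The second asks that every action-value function equal the initial network $f_0$ plus a function of bounded kernel norm, although the environment is fixed before $f_0$ is drawn. This leaves open how close to optimal these methods can come on a fixed Markov decision process (MDP).

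We answer this question when the action-value functions themselves have bounded kernel norm. For vanilla policy gradient, we remove the representability condition on the density ratio. Every stationary point has gap $O(\varphi/R)$, where $\varphi$ is the $L_2$ norm of that ratio, and an example matches this bound for all $1\le\varphi\lesssim R$. Natural policy gradient also raises the inverse temperature $\tau$, which might seem to make the radius irrelevant. It does not. We prove that the best policy in the class has worst-case gap
\[
\Theta\bigl(1/(\tau R)+R^{-d/(d-3)}\bigr).
\]
So no choice of critic, step size, or number of iterations gives global optimality at a fixed radius. As $d$ grows, the best possible exponent of $R$ tends to the one that vanilla policy gradient already has at stationary points with bounded $\varphi$.

\vskip4pt\noindent{\bf Related Work.}
Other optimality guarantees for stationary points use a convex policy class that is approximately closed under policy improvement \citep{scherrer,bhandari}, a uniformly nondegenerate Fisher matrix \citep{ding}, or entropy regularization \citep{agazzi,chen26}. We use none of these. For bandits with linear features, \citet{mei} and \citet{lin} show that the approximation error does not determine whether softmax policy gradient converges globally. They test the gradient against a direction that orders the rewards, and we borrow that idea. To our knowledge, neither the bound $O(\varphi/R)$ nor a matching example was known.

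Later analyses of natural policy gradient leave the approximation error as a parameter \citep{agarwal,alfano} or symmetrize the initialization so that $f_0=0$ \citep{cayci}. In regression, \citet{zhang} observe that $f_0$ biases the predictor. The work closest to our second result is that of \citet{chen24}, who compute the smoothness of $f_0$ at infinite width and deduce slow rates for gradient flow. That smoothness predicts the cost of approximating $f_0$ in Lemma~\ref{lem:approx}(d), for which we claim no novelty. Lower bounds for regression do not transfer to policies, because a greedy policy need not fit any function. It only has to rank the actions correctly. Our lower bound controls all the rankings that the nonlinear network can produce at finite width.

\vskip4pt\noindent{\bf Notation.}
Throughout, $d\ge4$, $n=d-1$, $R\ge2$, and $\delta\in(0,1)$. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $d$ and $\delta$, and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $\bar w=w/\|w\|$, and $\|\cdot\|_\rho$ for the $L_2(\rho)$ norm. On the cube $\Omega=[1,2]^n$, the norms $\|\cdot\|_p$ and the volume $|\cdot|$ refer to Lebesgue measure.

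\section{Background}

\noindent{\bf Reinforcement Learning.}
Consider an MDP with finite action set $\cA$, bounded reward $r$, initial distribution $\zeta$, and discount $\gamma\in(0,1)$. As in \citet{wang}, the action-value function $Q^\pi$ and the expected total reward $J(\pi)$ are expectations of $(1-\gamma)\sum_t\gamma^tr(S_t,A_t)$. Let $A^\pi$ be the advantage function, and let $\nu_\pi$ and $\sigma_\pi$ be the normalized discounted visitation measures of states and of state-action pairs. For an optimal policy $\pi^*$, the gap and the concentrability coefficient of $\pi$ are
\[
\gap(\pi)=J(\pi^*)-J(\pi),\qquad \varphi(\pi)=\|\mathrm d\sigma_{\pi^*}/\mathrm d\sigma_\pi\|_{\sigma_\pi}\in[1,\infty].
\]
The performance difference identity \citep{kakade} states that
\begin{equation}\label{eq:pd}
(1-\gamma)\bigl(J(\pi')-J(\pi)\bigr)=\E_{\sigma_{\pi'}}[A^\pi].
\end{equation}

\noindent{\bf Contextual MDPs.}
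We call an MDP \emph{contextual} if $\cA=\{-1,1\}$, $|r|\le1$, and every state is drawn afresh from $\zeta$. Then $\nu_\pi=\zeta$ and $Q^\pi=(1-\gamma)r+\gamma J(\pi)$. Both of our examples are contextual, so reaching the right states plays no role in them.

\section{Neural Policy Gradient Methods}

\subsection{Overparameterized Neural Policy}
Each pair $(s,a)$ is represented by a unit vector $x=x(s,a)\in\R^d$, and we identify functions of $x$ with functions of $(s,a)$. Draw $b_k\sim\mathrm{Unif}\{-1,1\}$ and $w_k\sim\mu=N(0,I_d/d)$ independently for $k\in[m]$, and put $W_0=(w_k)_{k\in[m]}$. For $\theta\in\R^{md}$ with blocks $[\theta]_k$, define
\[
[\phi_\theta(x)]_k=\frac{b_k}{\sqrt m}\ind\{[\theta]_k^\top x>0\}\,x,\qquad
f_\theta(x)=\phi_\theta(x)^\top\theta=\frac1{\sqrt m}\sum_{k=1}^mb_k([\theta]_k^\top x)_+.
\]
The subscript $0$ stands for $\theta=W_0$. The policy class is
\[
\pi_{\theta,\tau}(a\,|\,s)\propto\exp\bigl(\tau f_\theta(s,a)\bigr),\qquad \tau\ge0,\qquad\theta\in\cB=\{\theta:\|\theta-W_0\|\le R\}.
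\]
For $\iota:\R^d\to\R^d$, let $\Phi\iota(x)=\int\ind\{w^\top x>0\}\,x^\top\iota(w)\,\mathrm d\mu(w)$, and define
\[
\cG_{R_0}=\bigl\{\Phi\iota:\sup\nolimits_w\|\iota(w)\|_\infty\le R_0/\sqrt d\bigr\}\ \subseteq\ \cH_{R_0}=\{\Phi\iota:\|\iota\|_\mu\le R_0\}.
\]
The set $\cH_{R_0}$ is a ball in the Hilbert space of the neural tangent kernel. By symmetry, $\Phi(e_j)$ and $\Phi(\bar w_ie_j)$ are positive multiples of $x_j$ and $x_ix_j$. Hence these monomials and the constant $1=\sum_jx_j^2$ lie in $\cG_C$.

\subsection{Actor Updates}
The policy gradient is
\begin{equation}\label{eq:grad}
\nabla_\theta J(\pi_{\theta,\tau})=\tau(1-\gamma)^{-1}\,\E_{\sigma_\pi}[A^\pi\phi_\theta],\qquad\pi=\pi_{\theta,\tau}.
\end{equation}
We take this formula as the definition at points of nondifferentiability. A point $\hat\theta\in\cB$ is \emph{stationary} at $\tau$ if $\nabla_\theta J(\pi_{\hat\theta,\tau})^\top(\theta-\hat\theta)\le0$ for all $\theta\in\cB$. Neural policy gradient seeks such a point at $\tau=1$ by projected gradient ascent. Neural natural policy gradient starts from $\tau_1=0$ and $\theta_1=W_0$, computes a direction $\alpha_i\in\cB$, and sets
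\begin{equation}\label{eq:npg}
\tau_{i+1}=\tau_i+\eta,\qquad\tau_{i+1}\theta_{i+1}=\tau_i\theta_i+\eta\alpha_i.
\end{equation}
The iterates of both methods stay in $\cB$.

\section{Main Results}

Assumption 4.1 of \citet{wang} reads $Q^\pi\in f_0+\cG_R$. We replace it with a property of the MDP alone.

\begin{assumption}[Realizability]\label{asu:q}
The MDP does not depend on the initialization, and $Q^\pi\in\cH_{R_0}$ for all $\pi$.
\end{assumption}

\begin{assumption}[Regularity]\label{asu:reg}
There are a state distribution $\varrho$ and a number $\kappa\ge1$ such that $\nu_\pi\le\kappa\varrho$ for all $\pi$. Moreover, $\rho=\varrho\otimes\mathrm{Unif}(\cA)$ satisfies $\rho(|y^\top x|\le u)\le\kappa u$ for all unit vectors $y$ and all $u>0$.
\end{assumption}

The latter is a bounded-density version of their Assumption 4.2. Our upper bounds cover $\cH_{R_0}$, while our examples lie in the smaller class $\cG_{R_0}$. All probabilities in this section are over the initialization.

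\subsection{Neural Policy Gradient}

\begin{theorem}[Gap of Stationary Points]\label{thm:stat}
Under Assumptions \ref{asu:q} and \ref{asu:reg}, with probability at least $1-\delta$, every stationary point $\hat\theta$ at $\tau=1$ satisfies
\[
\gap(\hat\pi)\le\frac{\varphi(\hat\pi)\,R_0}{(1-\gamma)R}\Bigl(\log|\cA|+C+C\kappa|\cA|^{1/2}R^{3/2}m^{-1/4}\Bigr),\qquad\hat\pi=\pi_{\hat\theta,1}.
\]
Here $C$ depends only on $\delta$.
\end{theorem}
\begin{proof}The proof is in \S\ref{pf:stat}.\end{proof}

Theorems 4.8 and 4.9 of \citet{wang} require the network to approximate a density ratio, which is typically discontinuous when $\pi^*$ is deterministic. Theorem~\ref{thm:stat} uses only the norm of that ratio and does not depend on the dimension. The next theorem shows that its dependence on $\varphi$ and $R$ is optimal.

\begin{theorem}[Matching Example]\label{thm:example}
Let $R\ge C$ and $1\le\varphi_0\le R/2$. There is a contextual MDP, with $Q^\pi\in\cG_1$ for all $\pi$ and satisfying Assumption~\ref{asu:reg} for some $\kappa=\kappa(d,R)$, that has the following property. For all sufficiently large $m$, with probability at least $1-\delta$, there is a stationary point at $\tau=1$ whose policy $\hat\pi$ satisfies
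\[
\varphi(\hat\pi)\le C\varphi_0,\qquad\gap(\hat\pi)\ge c\,\varphi_0/R.
\]
In every state, $\hat\pi$ plays the optimal action with probability at least $c/(\varphi_0R)$.
\end{theorem}
\begin{proof}The proof is in \S\ref{pf:example}.\end{proof}

The two theorems locate a threshold for exploration in contextual MDPs. Suppose that a stationary point of a sufficiently wide actor plays an optimal action with probability at least $\beta$ in every state. Then $\varphi\le\beta^{-1/2}$, so its gap tends to zero when $\beta R^2\to\infty$. Taking $\varphi_0=R/2$ gives a constant gap with $\beta\asymp R^{-2}$. The example concerns the set of stationary points, and we do not claim that gradient ascent reaches this particular one.

\subsection{Neural Natural Policy Gradient}

We now allow any $\theta\in\cB$ and any temperature. For $\tau\in[1,\infty]$, define
\[
\Delta(R,\tau)=\frac1{\tau R}+R^{-d/(d-3)},\qquad m_R=R^{2(d-1)/(d-3)}.
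\]
The \emph{cube model} has $\zeta=\mathrm{Unif}(\Omega)$, $\cA=\{-1,1\}$, and $x(s,a)=(s,a)/\ell(s)$, where $\ell(s)=(1+\|s\|^2)^{1/2}$. We encode its policies by $y_{\theta,\tau}(s)=\pi_{\theta,\tau}(1\,|\,s)-\pi_{\theta,\tau}(-1\,|\,s)$.

\begin{proposition}[Capacity of the Policy Class]\label{prop:cap}
Let $\bar\tau\in[1,\infty]$. There is a nonrandom family $\cY$ of functions $\Omega\to[-1,1]$, independent of $m$, with
\[
\log|\cY|\le C\Delta(R,\bar\tau)^{-2(d-1)/d},
\]
that has the following property. For every $m\ge Cm_R$, with probability at least $1-\delta$, each $y_{\theta,\tau}$ with $\theta\in\cB$ and $\tau\le\bar\tau$ is within $L_2$ distance $\delta$ of $\cY$.
\end{proposition}
\begin{proof}The proof is in \S\ref{pf:cap}.\end{proof}

For $\bar\tau=\infty$ the bound is $Cm_R$. Thus $m_R$ acts as an effective width, even for nearly deterministic policies.

\begin{theorem}[Lower Bound for All Actors]\label{thm:lower}
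Let $R_0\ge1$, $\bar\tau\in[1,\infty]$, and $\Delta=\Delta(R,\bar\tau)$, and suppose that $R_0\Delta\log(e/\Delta)\le1-\gamma$. There is a contextual MDP on the cube model, with $Q^\pi\in\cG_{R_0}$ for all $\pi$ and satisfying Assumption~\ref{asu:reg} with $\kappa\le C$, on which the uniform policy $\pi^{\rm u}$ has
\[
\gap(\pi^{\rm u})\ge cR_0\Delta/(1-\gamma).
\]
Moreover, for every $m\ge Cm_R$, with probability at least $1-\delta$,
\[
\gap(\pi_{\theta,\tau})\ge(1-\delta)\gap(\pi^{\rm u})\qquad\text{for all }\theta\in\cB\text{ and }\tau\le\bar\tau.
\]
With $\Delta$ replaced by $R^{-d/(d-3)}/\log(eR)$, the statement holds for $\bar\tau=\infty$ and every $m\ge1$.
\end{theorem}
\begin{proof}The proof is in \S\ref{pf:lower}.\end{proof}

Up to its logarithm, the side condition only keeps the claimed gap within the range of the rewards. The theorem applies even to a method that knows the MDP. It covers the widths $m=\Omega(R^{10}T^6)$ used by \citet{wang}, since $m_R\le R^6$. Their natural policy gradient has $\tau_i\le\sqrt T$, and deleting $f_0$ from their assumption corresponds to $R_0=R$. The lower bound then reads
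\[
c(1-\gamma)^{-1}\bigl(T^{-1/2}+R^{-3/(d-3)}\bigr).
\]
The first term matches their rate. The second has no counterpart in their Theorem 4.13, so the shift by $f_0$ cannot be deleted from its hypothesis. We next show that both terms are attained.

\begin{theorem}[Matching Upper Bounds]\label{thm:upper}
Under Assumptions \ref{asu:q} and \ref{asu:reg}, the following hold with probability at least $1-\delta$. Here $C$ may also depend on $\kappa$ and $|\cA|$.
\begin{enumerate}
\item[(i)] For every $\tau\ge1$, some $\theta\in\cB$ satisfies
\[
\gap(\pi_{\theta,\tau})\le\frac{CR_0}{1-\gamma}\bigl(\Delta(R,\tau)+R^{1/2}m^{-1/4}\bigr).
\]
Every stationary point at $\tau$ obeys the same bound multiplied by its coefficient $\varphi$.
\item[(ii)] Let $\lambda=R/(2R_0)$ and $\pi_i=\pi_{\theta_i,\tau_i}$. Run \eqref{eq:npg} with $\eta=1/(R\sqrt T)$ and $\alpha_i\in\arg\min_{\alpha\in\cB}\|\phi_{\theta_i}^\top\alpha-\lambda Q^{\pi_i}\|_\rho$. Then
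\[
\min_{i\in[T]}\gap(\pi_i)\le\frac{CR_0}{1-\gamma}\bigl(T^{-1/2}+R^{-d/(d-3)}+TR^{1/2}m^{-1/4}\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}The proof is in \S\ref{pf:upper}.\end{proof}

Part (ii) is an idealized method, with exact action values and an exploratory regression as in \citet{agarwal}. Its temperatures are at most $\sqrt T/R$, so it matches Theorem~\ref{thm:lower} when $T\ge R^2$ and $m$ is large. With the other parameters fixed, a radius of order $\epsilon^{-(1-3/d)}$ is therefore necessary and sufficient for gap $\epsilon$ at large width. Under symmetric initialization $f_0=0$, and the same proof gives Theorem~\ref{thm:upper} without the term $R^{-d/(d-3)}$. Two initializations with the same tangent kernel thus yield policy classes of different power.

\section{Proof of Main Results}

The upper bounds rely on the following lemma, which is proved in \S\ref{app:approx}.

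\begin{lemma}[Approximation]\label{lem:approx}
Let $\varepsilon_m=C\kappa^{1/2}R^{3/2}m^{-1/4}$. Under Assumption~\ref{asu:reg}, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $\sup_{\|x\|=1}|f_0(x)|\le C$.
\item[(b)] $\|(\phi_\theta-\phi_0)^\top\alpha\|_\rho\le\varepsilon_m$ for all $\theta,\alpha\in\cB$.
\item[(c)] For every $g\in\cH_R$, some $\alpha\in\cB$ satisfies $\|\phi_0^\top\alpha-f_0-g\|_\rho\le\varepsilon_m$.
\item[(d)] Some $g_0\in\cH_{R/2}$ satisfies $\|f_0-g_0\|_\rho\le CR^{-3/(d-3)}$.
\end{enumerate}
In (a)--(c), $C$ depends only on $\delta$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:stat}}\label{pf:stat}
\begin{proof}
Let $\hat\theta$ be stationary at any $\tau>0$, and write $\hat\pi,Q,A,\sigma$ for the associated objects. For $\alpha\in\cB$ and $\lambda>0$, put $\xi=\phi_{\hat\theta}^\top\alpha-\lambda Q$. Under $\sigma$, the advantage is orthogonal to every function of the state. Both $Q-A$ and $f_{\hat\theta}-\tau^{-1}\log\hat\pi$ are such functions. So \eqref{eq:grad} and stationarity give
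\[
0\ge\E_\sigma[A(\lambda Q+\xi-f_{\hat\theta})]=\lambda\|A\|_\sigma^2+\E_\sigma[A\xi]-\tau^{-1}\E_\sigma[A\log\hat\pi].
\]
Hence $\lambda\|A\|_\sigma\le\|\xi\|_\sigma+\tau^{-1}\|\log\hat\pi\|_\sigma$. The function $t\mapsto(1+\log t)^2$ is concave on $[1,\infty)$, and $\E_\sigma[1/\hat\pi]=|\cA|$, so $\|\log\hat\pi\|_\sigma\le1+\log|\cA|$. By \eqref{eq:pd} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
(1-\gamma)\gap(\hat\pi)\le\varphi(\hat\pi)\|A\|_\sigma\le\frac{\varphi(\hat\pi)}\lambda\Bigl(\frac{1+\log|\cA|}\tau+\|\xi\|_\sigma\Bigr).
\end{equation}
Take $\tau=1$, $\lambda=R/R_0$, and $\alpha$ from Lemma~\ref{lem:approx}(c) with $g=\lambda Q$. Since $\sigma\le\kappa|\cA|\rho$, parts (a)--(c) give $\|\xi\|_\sigma\le C+2(\kappa|\cA|)^{1/2}\varepsilon_m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}\label{pf:example}
\begin{proof}
The example has two groups of states. In the first, the two actions are so similar that the policy never saturates. This group exerts a gradient of size $R^{-2}$ that pushes the second group toward the wrong action. We find a point where the two groups balance.

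\vskip4pt\noindent{\bf The MDP.}
Let $p=\varphi_0/R\in[1/R,1/2]$. On the unit sphere, let $U_1=\{s:s_1\ge0.99\}$ and $U_2=\{s:\|s-e_2\|\le1/R\}$, and put $\zeta=(1-p)\mathrm{Unif}(U_1)+p\,\mathrm{Unif}(U_2)$. Let $O$ rotate the first two coordinates by the angle $1/R$, from $e_1$ toward $-e_2$. Define
\[
x(s,1)=Os,\ \ x(s,-1)=s\ \text{ on }U_1,\qquad x(s,a)=as\ \text{ on }U_2,\qquad r(x)=c_0x_2(1-2x_1).
\]
For a small $c_0=c_0(d)$, both $r=\Phi\iota$ and every $Q^\pi$ lie in $\cG_1$. The inputs have a bounded density on the sphere, so Assumption~\ref{asu:reg} holds.

Let $q(s)=r(s,1)-r(s,-1)$. Along the rotation, $x_2$ has derivative $-x_1$ and $r$ has derivative $c_0(2x_1^2-x_1-2x_2^2)$. Thus, for large $R$,
\begin{equation}\label{eq:q}
q\asymp1/R\ \text{ and }\ e_2^\top(Os-s)\le-c/R\quad\text{on }U_1,\qquad q=2c_0s_2\asymp1\quad\text{on }U_2.
\end{equation}
In particular, action $1$ is optimal everywhere.

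\vskip4pt\noindent{\bf The Gradient.}
Let $\Lambda\theta=m^{-1/2}\sum_kb_k[\theta]_k$, so that $\Lambda\Lambda^\top=I_d$. Let $[\alpha]_k=b_k\iota(w_k)/\sqrt m$, so that $\|\alpha\|\le1$. We work on the compact convex set
\[
\cB'=\{\theta\in\cB:\max\nolimits_k\|[\theta]_k-w_k\|\le m^{-2/5}\}.
\]
Within $\cB'$, neuron $k$ can change its activation at $x$ only if $|w_k^\top x|\le m^{-2/5}$. The uniform law of large numbers for VC classes therefore gives, as $m\to\infty$,
\begin{equation}\label{eq:lln}
\Lambda\phi_\theta(x)\to x/2,\qquad\phi_\theta(x)^\top\alpha\to r(x),
\end{equation}
in probability and uniformly over $\theta\in\cB'$ and unit $x$. In the same way, the fraction of neurons active at exactly one of $s$ and $Os$ is at most $1/R$, uniformly, with probability tending to one. Also $\min_k\|w_k\|>m^{-2/5}$ except with probability $O(m^{1-2d/5})$. We take $m$ large given $R$, and work on these events and that of Lemma~\ref{lem:approx}(a).

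Write $z_\theta(s)=f_\theta(s,1)-f_\theta(s,-1)$, $\psi_\theta(s)=\phi_\theta(s,1)-\phi_\theta(s,-1)$, and $\varsigma(z)=e^z/(1+e^z)^2$. On $U_2$ we have $z_\theta(s)=s^\top\Lambda\theta$ and, almost everywhere, $\psi_\theta(s)=\Lambda^\top s$. Hence
\[
\nabla_\theta J=\E_\zeta[q\,\varsigma(z_\theta)\psi_\theta]=g_1(\theta)+M(\theta)\Lambda^\top s_\theta,\qquad M(\theta)=p\,\E_{U_2}[q\,\varsigma(z_\theta)].
\]
Here $g_1$ is the contribution of $U_1$, and $s_\theta$ is the mean of $s\in U_2$ with weights $q\,\varsigma(z_\theta)$. All three are continuous on $\cB'$, because no block of $\theta$ vanishes there.

For each neuron, the states in $U_1$ whose two activations differ have probability at most $C/R$. So $\E_{U_1}\|[\psi_\theta]_k\|\le C/(R\sqrt m)$, and
\begin{equation}\label{eq:block}
\|[g_1(\theta)]_k\|\le CR^{-2}m^{-1/2}.
\end{equation}
Integrating $\psi$ along the segment from $W_0$ to $\theta$ also gives $\E_{U_1}|z_\theta|\le C$. Thus $\E_{U_1}[\varsigma(z_\theta)]\ge c$, and \eqref{eq:q} and \eqref{eq:lln} yield $e_2^\top\Lambda g_1(\theta)\le-cR^{-2}$.

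\vskip4pt\noindent{\bf A Fixed Point.}
Put $g(\theta,\beta)=g_1(\theta)+\beta\Lambda^\top s_\theta$. By the last bound and \eqref{eq:block}, there are $0<\beta_0<\beta_1$, both of order $R^{-2}$, such that
\begin{equation}\label{eq:sign}
e_2^\top\Lambda g(\theta,\beta_0)\le-cR^{-2},\qquad e_2^\top\Lambda g(\theta,\beta_1)\ge cR^{-2}\qquad\text{for all }\theta\in\cB'.
\end{equation}
For $\beta\in[\beta_0,\beta_1]$, each block of $g$ has norm at most $CR^{-2}m^{-1/2}$. By \eqref{eq:lln}, $\alpha^\top\psi_\theta\ge q/2>0$, so $\|g\|\ge\alpha^\top g\ge c\beta_0$. Therefore $\|g\|\asymp R^{-2}$, and each block of $Rg/\|g\|$ has norm at most $CR/\sqrt m\le m^{-2/5}$.

Let $\tilde M(\theta)=p\,\E_{U_2}[q\,\varsigma(\min\{z_\theta,0\})]$, and let $\Pi$ be the projection onto $[\beta_0,\beta_1]$. The continuous map
\[
(\theta,\beta)\mapsto\Bigl(W_0+R\,\frac{g(\theta,\beta)}{\|g(\theta,\beta)\|},\ \Pi\bigl(2\beta-\tilde M(\theta)\bigr)\Bigr)
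\]
sends $\cB'\times[\beta_0,\beta_1]$ into itself. By Brouwer's theorem it has a fixed point $(\theta,\beta)$. Since $\|\Lambda W_0\|\le2\sup|f_0|\le C$, this point satisfies
\begin{equation}\label{eq:z}
\bigl|z_\theta(s)-R\,e_2^\top\Lambda g/\|g\|\bigr|\le C\qquad\text{on }U_2.
\end{equation}
If $\beta=\beta_0$, then \eqref{eq:sign} gives $\tilde M(\theta)\le Ce^{-cR}<\beta_0$, and the map increases $\beta$. If $\beta=\beta_1$, then $z_\theta\ge0$ on $U_2$, so $\tilde M(\theta)\ge c/R>\beta_1$, and the map decreases $\beta$. Hence $\beta$ is interior and $\tilde M(\theta)=\beta\asymp R^{-2}$.

By \eqref{eq:z}, it follows that $\exp(\min\{z_\theta,0\})\asymp1/(pR^2)\le1/R$ on $U_2$. So $z_\theta<0$ there, and $M(\theta)=\tilde M(\theta)=\beta$. Thus $g=\nabla_\theta J$ is an outward normal to $\cB$ at $\theta$, and $\theta$ is stationary.

\vskip4pt\noindent{\bf Gap and Concentrability.}
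Since $z_\theta<0$ on $U_2$, the gap is at least $cp$. For $s\in U_1$, the bound on the fraction of neurons gives $\sum_k\|[\psi_{\theta'}(s)]_k\|\le2\sqrt m/R$ for all $\theta'\in\cB'$. Each block of $\theta-W_0$ has norm at most $CR/\sqrt m$, so $|z_\theta|\le C$ on $U_1$. On $U_2$ we have $\hat\pi(1\,|\,s)\asymp1/(\varphi_0R)$. Finally,
\[
\varphi(\hat\pi)^2=\E_\zeta[1/\hat\pi(1\,|\,s)]\le C+Cp\,\varphi_0R\le C\varphi_0^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:cap}}\label{pf:cap}
In the cube model, $y_{\theta,\tau}=\tanh(\tau H_\theta/(2\ell))$, where
\[
H_\theta=\frac1{\sqrt m}\sum_{k=1}^mb_k\Gamma_{[\theta]_k},\qquad\Gamma_w(s)=\bigl(w^\top(s,1)\bigr)_+-\bigl(w^\top(s,-1)\bigr)_+.
\]
We use two lemmas, proved in \S\ref{app:nets} and \S\ref{app:margin}. Neither linearizes the network.

\begin{lemma}[Nets]\label{lem:nets}
For each $\epsilon\in(0,1]$, there are nonrandom sets $\mathcal U_1,\mathcal U_2\subset L_2(\Omega)$, independent of $m$, with the following properties.
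\begin{enumerate}
\item[(a)] $\log|\mathcal U_1|\le C(R/\epsilon)^{2n/d}$, and every $H_\theta-H_0$ with $\theta\in\cB$ is within $\epsilon$ of $\mathcal U_1$.
\item[(b)] $\log|\mathcal U_2|\le C\epsilon^{-2n/3}$, and $H_0$ is within $\epsilon$ of $\mathcal U_2$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Uniform Margin]\label{lem:margin}
If $m\ge Cm_R$, then with probability at least $1-\delta$,
\[
\sup_{\theta\in\cB}\bigl|\{s\in\Omega:|H_\theta(s)|\le cR^{-3/(d-3)}\}\bigr|\le\delta.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:cap}]
Let $\epsilon=R\Delta(R,\bar\tau)=1/\bar\tau+R^{-3/(d-3)}$. The bound $\epsilon\ge R^{-3/(d-3)}$ is equivalent to $\epsilon^{-2n/3}\le(R/\epsilon)^{2n/d}$. For a small constant $c_1$, adding the two nets of Lemma~\ref{lem:nets} therefore gives a set $\mathcal U$ with $\log|\mathcal U|\le C(R/\epsilon)^{2n/d}$. With probability at least $1-\delta/2$, every $H_\theta$ is within $c_1\epsilon$ of some $u\in\mathcal U$.

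For $t\ge0$ and real numbers $H\ne0$ and $u$,
\begin{equation}\label{eq:tanh}
|\tanh(tH)-\tanh(tu)|\le|H-u|\min\{t,\,2/|H|\}.
\end{equation}
The second bound follows from concavity when $H$ and $u$ have the same sign, and from $|H-u|\ge|H|$ otherwise.

If $1/\bar\tau\ge\epsilon/2$, the first bound gives $\|y_{\theta,\tau}-\tanh(\tau u/(2\ell))\|_2\le c_1$ for $\tau\le\bar\tau$. Otherwise $R^{-3/(d-3)}\ge\epsilon/2$. Then Lemma~\ref{lem:margin}, with $\delta^2/64$ in place of $\delta$, gives $|H_\theta|\ge c\epsilon$ outside a set of volume $\delta^2/64$. The second bound in \eqref{eq:tanh} shows that the same distance is at most $\delta/4+2c_1/c$ for every $\tau$. We choose $c_1$ so that the distance is at most $\delta/2$ in both cases.

For fixed $u$, the curve $\tau\mapsto\tanh(\tau u/(2\ell))$ is pointwise monotone and has $L_1$ length at most one. So $C$ of its points cover it to $L_2$ accuracy $\delta/2$. Let $\cY$ consist of these points over all $u\in\mathcal U$.
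\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
The next lemma, proved in \S\ref{app:reward}, supplies a realizable reward that is nearly orthogonal to a given family of policies.

\begin{lemma}[Hard Reward]\label{lem:reward}
Let $\Delta\in(0,1]$, and let $\cY$ be a family of functions $\Omega\to[-1,1]$ with $\log|\cY|\le C_0\Delta^{-2n/d}$. There is $g\in\cG_1$ such that $g(\cdot,-1)=0$ and $G=g(\cdot,1)$ satisfies
\[
\|G\|_1\ge c\Delta,\quad\|G\|_2\le C_d\|G\|_1,\quad\|G\|_\infty\le C\Delta\log(e/\Delta),\quad\max_{y\in\cY}\Bigl|\int yG\Bigr|\le\delta\|G\|_1.
\]
Here $c$ and $C$ may also depend on $C_0$, while $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Proposition~\ref{prop:cap} and then Lemma~\ref{lem:reward}, both with $\delta/(1+C_d)$ in place of $\delta$. Let $r=c_1R_0g/(1-\gamma)$. The side condition gives $|r|\le c_1C$. For small $c_1$, it follows that $|r|\le1$ and $Q^\pi=c_1R_0g+\gamma J(\pi)\in\cG_{R_0}$.

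To check Assumption~\ref{asu:reg}, take $\varrho=\zeta$ and a unit vector $y=(y',y_d)$. If $\|y'\|\ge1/(8\sqrt n)$, the condition $|y^\top x(s,a)|\le u$ confines $s$ to a slab of width $Cu$. Otherwise $|y^\top(s,a)|\ge1/2$ on $\Omega$. So $\kappa\le C$.

A direct calculation gives
\[
\gap(\pi^{\rm u})=\frac{c_1R_0\|G\|_1}{2(1-\gamma)},\qquad\gap(\pi_{\theta,\tau})=\frac{c_1R_0}{2(1-\gamma)}\Bigl(\|G\|_1-\int y_{\theta,\tau}G\Bigr).
\]
On the event of Proposition~\ref{prop:cap}, comparison with the nearest element of $\cY$ shows that $\int y_{\theta,\tau}G\le\delta\|G\|_1$. This proves the claim for $m\ge Cm_R$.

For $m\le Cm_R$, each $\tau H_\theta$ is a two-layer ReLU network with at most $2Cm_R$ hidden units. Applying an increasing map at each $s$ does not increase the pseudo-dimension. By Lemma~\ref{lem:pdim}, all the resulting functions $y_{\theta,\tau}$ have a common nonrandom net of logarithmic size $Cm_R\log(eR)$. Add this net to $\cY$. Since $2n/d\ge1$, Lemma~\ref{lem:reward} applies with $\Delta=R^{-d/(d-3)}/\log(eR)$, and the argument above covers every width.
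\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
\begin{proof}
Let $\lambda=R/(2R_0)$ and $\bar\varepsilon=CR^{-3/(d-3)}+2\varepsilon_m$. For any $\pi$, apply Lemma~\ref{lem:approx} to $g=\lambda Q^\pi-g_0\in\cH_R$. This gives $\alpha^\pi\in\cB$ with
\begin{equation}\label{eq:fit}
\|\phi_\theta^\top\alpha^\pi-\lambda Q^\pi\|_\rho\le\bar\varepsilon\qquad\text{for all }\theta\in\cB.
\end{equation}
Note that $\E_{\nu_\pi}[\max_a|\xi|]\le(\kappa|\cA|)^{1/2}\|\xi\|_\rho$ for every policy $\pi$ and function $\xi$.

For (i), take $\theta=\alpha^{\pi^*}$ and $\xi=f_\theta-\lambda Q^{\pi^*}$. A softmax loses at most $\log|\cA|/\tau$ against the maximum of $f_\theta(s,\cdot)$. Hence, in every state,
\[
-\lambda\,\E_{\pi_{\theta,\tau}}[A^{\pi^*}]\le\log|\cA|/\tau+2\max\nolimits_a|\xi|.
\]
Now use \eqref{eq:pd} with $\pi'=\pi_{\theta,\tau}$ and $\pi=\pi^*$. The claim for stationary points follows from \eqref{eq:key} and \eqref{eq:fit}.

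For (ii), each $\theta_{i+1}$ is an average of points of $\cB$, and
\[
\tau_{i+1}f_{\theta_{i+1}}-\tau_if_{\theta_i}=\eta\phi_{\theta_i}^\top\alpha_i+\tau_{i+1}(\phi_{\theta_{i+1}}-\phi_{\theta_i})^\top\theta_{i+1}=\eta(\lambda Q^{\pi_i}+\xi_i),
\]
where $\|\xi_i\|_\rho\le\bar\varepsilon+2T\varepsilon_m$. We finish with the usual potential argument \citep{wang,agarwal}. Since $|\lambda Q^{\pi_i}|\le R/2$, Hoeffding's lemma gives, in every state,
\[
D_{\rm KL}(\pi^*\|\pi_i)-D_{\rm KL}(\pi^*\|\pi_{i+1})\ge\eta\lambda\,\E_{\pi^*}[A^{\pi_i}]-\eta^2R^2/8-2\eta\max\nolimits_a|\xi_i|.
\]
Average over $\nu_{\pi^*}$ and sum over $i$. As $\pi_1$ is uniform, \eqref{eq:pd} yields
\[
(1-\gamma)\lambda\min_{i\in[T]}\gap(\pi_i)\le\frac{\log|\cA|}{\eta T}+\frac{\eta R^2}8+C(\bar\varepsilon+T\varepsilon_m).
\]
Substituting $\eta$ and $\lambda$ gives (ii).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2021)]{agarwal} A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22, 2021.
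\bibitem[Agazzi and Lu(2020)]{agazzi} A.~Agazzi and J.~Lu. Global optimality of softmax policy gradient with single hidden layer neural networks in the mean-field regime. arXiv:2010.11858.
\bibitem[Alfano et~al.(2023)]{alfano} C.~Alfano, R.~Yuan, and P.~Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. \emph{NeurIPS}, 2023.
\bibitem[Bartlett et~al.(2019)]{bartlett} P.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.
\bibitem[Bhandari and Russo(2024)]{bhandari} J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 72, 2024.
\bibitem[Blum and Dunagan(2002)]{blum} A.~Blum and J.~Dunagan. Smoothed analysis of the perceptron algorithm for linear programming. \emph{SODA}, 2002.
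\bibitem[Cand\`es(1999)]{candes} E.~Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.}, 6, 1999.
\bibitem[Cayci et~al.(2022)]{cayci} S.~Cayci, N.~He, and R.~Srikant. Finite-time analysis of entropy-regularized neural natural actor-critic algorithm. arXiv:2206.00833.
\bibitem[Chen et~al.(2024)]{chen24} G.~Chen, Y.~Li, and Q.~Lin. On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626.
\bibitem[Chen et~al.(2026)]{chen26} Z.~Chen, D.~\v{S}i\v{s}ka, and L.~Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.
\bibitem[Ding et~al.(2022)]{ding} Y.~Ding, J.~Zhang, and J.~Lavaei. On the global optimum convergence of momentum-based policy gradient. \emph{AISTATS}, 2022.
\bibitem[Ji et~al.(2020)]{ji} Z.~Ji, M.~Telgarsky, and R.~Xian. Neural tangent kernels, transportation mappings, and universal approximation. \emph{ICLR}, 2020.
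\bibitem[Kakade and Langford(2002)]{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Kuelbs and Li(1993)]{kuelbs} J.~Kuelbs and W.~Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.}, 116, 1993.
\bibitem[Lin et~al.(2025)]{lin} M.~Q. Lin, J.~Mei, M.~Aghaei, M.~Lu, B.~Dai, A.~Agarwal, D.~Schuurmans, C.~Szepesv\'ari, and S.~Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155.
\bibitem[Mei et~al.(2023)]{mei} J.~Mei, B.~Dai, A.~Agarwal, M.~Ghavamzadeh, C.~Szepesv\'ari, and D.~Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. \emph{NeurIPS}, 2023.
\bibitem[Rudelson and Vershynin(2015)]{rv} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{IMRN}, 2015.
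\bibitem[Scherrer and Geist(2014)]{scherrer} B.~Scherrer and M.~Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. \emph{ECML PKDD}, 2014.
\bibitem[Sutton et~al.(2000)]{sutton} R.~Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NIPS 12}, 2000.
\bibitem[van der Vaart and Wellner(1996)]{vw} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Wang et~al.(2019)]{wang} L.~Wang, Q.~Cai, Z.~Yang, and Z.~Wang. Neural policy gradient methods: Global optimality and rates of convergence. arXiv:1909.01150.
\bibitem[Zhang et~al.(2020)]{zhang} Y.~Zhang, Z.-Q.~J. Xu, T.~Luo, and Z.~Ma. A type of generalization error induced by initialization in deep neural networks. \emph{MSML}, 2020.
\end{thebibliography}

\appendix

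\section{Approximation Error}\label{app:approx}
\begin{proof}[Proof of Lemma \ref{lem:approx}]
In each part we bound an expectation and apply Markov's inequality.

(a) The contraction inequality gives $\E\sup_x|f_0(x)|\le2\,\E\|m^{-1/2}\sum_kb_kw_k\|\le2$.

(b) This is the linearization argument of \citet[Appendix A]{wang}. Let $t_k=\|[\theta]_k-w_k\|$. If neuron $k$ changes its activation at $x$, then $|w_k^\top x|\le t_k$ and $|[\alpha]_k^\top x|\le t_k+\|[\alpha]_k-w_k\|$. Two applications of the Cauchy--Schwarz inequality give
\[
\|(\phi_\theta-\phi_0)^\top\alpha\|_\rho^2\le\frac{4R^2}m\sum_k\rho(|w_k^\top x|\le t_k)\le\frac{4\kappa R^3}m\Bigl(\sum_k\|w_k\|^{-2}\Bigr)^{1/2}.
\]
The right side does not involve $\theta$ or $\alpha$, and $\E\|w_k\|^{-2}=d/(d-2)\le2$.

(c) View $\Phi$ and $\hat\Phi:v\mapsto\phi_0^\top v$ as operators into $L_2(\rho)$. The kernel of $\hat\Phi\hat\Phi^*$ is an average of $m$ independent kernels bounded by one, whose mean is the kernel of $\Phi\Phi^*$. So the two operators differ by at most $Cm^{-1/2}$ in Hilbert--Schmidt norm. The images of the balls of radius $R$ are convex sets with support functions $R\|\Phi^*y\|$ and $R\|\hat\Phi^*y\|$. For unit $y$ these differ by at most $CRm^{-1/4}$, which bounds the Hausdorff distance between the two sets.

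(d) We smooth each neuron, in the spirit of \citet{ji}. For a unit vector $u$ and $z$ uniform in the unit ball, let $S_t^u(x)=\E_z[((u+tz)^\top x)_+]$. For $h\le1/2$, put $g_0=m^{-1/2}\sum_kb_k\|w_k\|S_h^{\bar w_k}$. We have $|S_h^u(x)-(u^\top x)_+|\le h\ind\{|u^\top x|\le h\}$. Independence of the signs then gives $\E\|f_0-g_0\|_\rho^2\le Ch^3$. To bound the norm of $g_0$, write
\[
S_h^u(x)=\E_z\bigl[\ind\{(u+z/2)^\top x>0\}\,x^\top(u+z/2)\bigr]-\int_h^{1/2}\E_z\bigl[\ind\{(u+tz)^\top x>0\}\,x^\top z\bigr]\mathrm dt.
\]
The direction of $u+tz$ has density at most $Ct^{-n}$ on the sphere and lies within $2t$ of $u$. Conditioning on this direction shows that $S_h^u=\Phi\iota_u$ with $\|\iota_u(w)\|\le C\max\{h,\|\bar w-u\|\}^{1-n}$. As $n\ge3$, we get $\|\iota_u\|_\mu^2\le Ch^{2-n}$. Using the signs again, $g_0=\Phi\iota$ with $\E\|\iota\|_\mu^2\le Ch^{3-d}$. Take $h=C_1R^{-2/(d-3)}$ with $C_1$ large. If this exceeds $1/2$, then $R\le C$ and $g_0=0$ suffices.
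\end{proof}

\section{Proof of Supporting Lemmas}

We parameterize $\bar w=(\omega,-t)/\sqrt{1+t^2}$. Under $\mu$, the vector $\omega$ is uniform on $S^{n-1}$, and $t$ is independent of it with density $\varpi(t)\propto(1+t^2)^{-d/2}$. We write $\mathrm d\omega$ for the uniform probability measure and $S_+$ for the positive orthant of $S^{n-1}$. Note that $1\le\omega^\top s\le2\sqrt n$ for $\omega\in S_+$ and $s\in\Omega$.

\subsection{Proof of Lemma \ref{lem:nets}}\label{app:nets}
\begin{proof}
(a) For any $w,v,x$, we have
\[
((w+v)^\top x)_+-(w^\top x)_+=\int_0^1\ind\{(w+tv)^\top x>0\}\,v^\top x\,\mathrm dt.
\]
Also $m^{-1/2}\sum_k\|[\theta]_k-w_k\|\le R$ on $\cB$. Hence $H_\theta-H_0=2R(u_0+\sum_{i\le n}s_iu_i)$, where each $u_i$ lies in the closed symmetric convex hull of the indicators of half-spaces. The half-spaces that cut $\Omega$ form a compact $n$-parameter family, and changing the parameters by $\epsilon^2$ changes a volume of at most $C\epsilon^2$. So their indicators have $L_2$ covering numbers at most $C\epsilon^{-2n}$. Apply Lemma~\ref{lem:hull} with $V=2n$ to each $u_i$.

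(b) Let $P_j$ project onto the functions that are affine on each dyadic subcube of side $2^{-j}$, and let $P_{-1}=0$. The function $\Gamma_w$ is $2\|w\|$-Lipschitz, and it is affine on all but a fraction $C2^{-j}$ of these cubes. Hence
\[
\E\|H_0-P_jH_0\|_2^2=\E\|\Gamma_w-P_j\Gamma_w\|_2^2\le C2^{-3j}.
\]
Fix an integer $L\ge0$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\|H_0-P_jH_0\|_2\le C2^{L-j}2^{-3j/2}$ for all $-1\le j\le L$. Then $(P_j-P_{j-1})H_0$ lies in a fixed ball of radius $C2^{L-j}2^{-3j/2}$ and dimension at most $d2^{nj}$. Cover this ball to accuracy $2^{j-L}2^{-3L/2}$. The sum of these nets has accuracy $C2^{-3L/2}$ and logarithmic size at most $C\sum_{j\le L}2^{nj}(1+L-j)\le C2^{nL}$. Take the least $L$ that gives accuracy $\epsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:margin}}\label{app:margin}
Random perturbations create margins in smoothed analysis \citep{blum}, and comparing small-ball probabilities with metric entropy is classical \citep{kuelbs}. The difficulty here is that $H_\theta$ may be small on an irregular set of small volume that depends on $\theta$. We detect any such set with random finite differences.

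Split $\Omega$ into $N=K^n$ cubes $s_j+[0,h]^n$, where $h=1/K$. Let $n_0=\binom{2n}n+1$, and let $z=(z_1,\dots,z_{n_0})$ consist of independent uniform points of $[0,1]^n$. By a dimension count, we can measurably choose a unit vector $\beta(z)\in\R^{n_0}$ such that $\sum_i\beta_iF(z_i)=0$ for all polynomials $F$ of degree at most $n$. Define
\[
(D_zF)_j=h^{-3/2}\sum_i\beta_iF(s_j+hz_i),\qquad X=D_z\Gamma_{\bar w}\in\R^N,\qquad\Sigma_z=\E_w[XX^\top].
\]

\begin{lemma}\label{lem:stencil}
We have $\|X\|^2\le CN$ and $\|\Sigma_z\|_{\rm op}\le C$. Moreover, $(\Sigma_z)_{jj}\ge v(z)$ for a function $v$ that is almost surely positive and does not depend on $h$ or $j$.
\end{lemma}
\begin{proof}
An entry of $X$ vanishes unless one of two hyperplanes meets its cube. So at most $ChN$ entries are nonzero, and each is at most $Ch^{-1/2}$ in absolute value. This proves the first bound.

For $y\in\R^N$, let $\nu$ be the signed measure with $y^\top D_zF=\int F\,\mathrm d\nu$, and put $U(\omega,t)=\int(\omega^\top s-t)_+\mathrm d\nu(s)$. As $\nu$ annihilates affine functions, $U(\omega,\cdot)$ has compact support. Its Fourier transform is $-\hat\nu(\lambda\omega)/\lambda^2$. Plancherel's theorem and polar coordinates give
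\[
y^\top\Sigma_zy\le C\iint U^2\,\mathrm dt\,\mathrm d\omega\le Ch^3\int_{\R^n}|\hat\nu(u/h)|^2\|u\|^{-n-3}\,\mathrm du.
\]
The vanishing moments imply $|\hat\nu(u/h)|\le Ch^{-3/2}\min\{1,\|u\|\}^{n+1}|P(u)|$, where $P(u)=\sum_jy_je^{-\mathrm iu^\top s_j/h}$ is $2\pi$-periodic in each coordinate. So the right side is at most $C\int(1+\|u\|)^{-n-3}|P(u)|^2\mathrm du\le C\|y\|^2$, by Parseval's identity on each period.

For the diagonal, restrict to $\omega\in S_+$ and $t\in[0,2\sqrt n]$. There the second term of $\Gamma_{\bar w}$ is affine on $\Omega$, and $D_z$ annihilates it. For $t$ outside this range, $D_z$ annihilates $(\omega^\top s-t)_+$. Rescaling $t$ gives
\[
(\Sigma_z)_{jj}\ge c\int_{S_+}\int_\R\Bigl|\sum_i\beta_i(\omega^\top z_i-t)_+\Bigr|^2\mathrm dt\,\mathrm d\omega=:v(z).
\]
This is positive when the $z_i$ are distinct, because ReLUs with distinct kinks are linearly independent.
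\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:margin}]
Write $H_0=m^{-1/2}\sum_k\chi_k\Gamma_{\bar w_k}$. The variables $\chi_k=b_k\|w_k\|$ have bounded densities and are independent of each other and of the directions $\bar w_k$.

\vskip4pt\noindent{\bf Conditioning on the Directions.}
Let $p=(\delta/2)^{n_0}/2$, and choose $v_0>0$ with $\mathbb P_z(v(z)<v_0)\le p/4$. Let $\hat\Sigma_z$ be the average of $XX^\top$ over the $m$ neurons. By Lemma~\ref{lem:stencil}, $\E\|\hat\Sigma_z-\Sigma_z\|_F^2\le CN^2/m$. Call $z$ \emph{good} if
\[
v(z)\ge v_0\qquad\text{and}\qquad\|\hat\Sigma_z-\Sigma_z\|_F\le pv_0\sqrt N/2.
\]
Let $m\ge CN$. By Markov's inequality, with probability at least $1-\delta/2$ the directions are such that $\mathbb P_z(z\text{ is good})\ge1-p/2$. Fix such directions.

\vskip4pt\noindent{\bf A Small-Ball Estimate.}
Let $z$ be good, and let $I\subseteq[N]$ have $|I|\ge pN$. The principal submatrix of $\hat\Sigma_z$ on $I$ has trace at least $pv_0N/2$ and Frobenius norm at most $C\sqrt N$. Its eigenvalues below $pv_0/4$ sum to at most $pv_0N/4$. By the Cauchy--Schwarz inequality, the number $L$ of remaining eigenvalues is at least $cN$.

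Now $(D_zH_0)_I=Z\chi$, where $ZZ^\top$ is this submatrix. For a fixed $y$, the event $\|Z\chi-y\|\le t\sqrt N$ confines the projection of $\chi$ onto the top $L$ right singular vectors of $Z$ to a ball of radius $Ct\sqrt L$. By Lemma~\ref{lem:rv}, we can fix a constant $t\in(0,1)$ such that
\begin{equation}\label{eq:small}
\mathbb P_\chi\bigl(\|(D_zH_0)_I-y\|\le t\sqrt N\bigr)\le(Ct)^L\le e^{-3N}.
\end{equation}

\vskip4pt\noindent{\bf One Perturbation.}
Fix a Borel function $u$. Put $\epsilon_0=th^{3/2}/\sqrt{n_0}$ and $E=\{s:|H_0(s)+u(s)|\le\epsilon_0\}$. Let $I(z)$ be the set of $j$ such that all the points $s_j+hz_i$ lie in $E$. For such $j$ we have $|(D_z(H_0+u))_j|\le t$. By \eqref{eq:small} and a union bound over subsets of $[N]$, every good $z$ satisfies
\[
\mathbb P_\chi(|I(z)|\ge pN)\le2^Ne^{-3N}\le e^{-2N}.
\]
On the other hand, if $|E|\ge\delta/2$, then Jensen's inequality over the cubes gives $\E_z|I(z)|\ge N|E|^{n_0}\ge2pN$. In that case the set of good $z$ with $|I(z)|\ge pN$ has measure at least $p/2$. Fubini's theorem and Markov's inequality yield
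\begin{equation}\label{eq:one}
\mathbb P_\chi(|E|\ge\delta/2)\le(2/p)e^{-2N}.
\end{equation}

\vskip4pt\noindent{\bf All Perturbations.}
Take the net $\mathcal U_1$ of Lemma~\ref{lem:nets} at accuracy $\epsilon_0\sqrt{\delta/8}$. Its logarithmic size is at most
\[
C(RK^{3/2})^{2n/d}=C\bigl(RK^{-(d-3)/2}\bigr)^{2n/d}N.
\]
Choose $K=\lceil C_1R^{2/(d-3)}\rceil$, with $C_1$ so large that this is at most $N$ and $(2/p)e^{-N}\le\delta/2$. By \eqref{eq:one}, with probability at least $1-\delta/2$ we have $|E|<\delta/2$ for every $u\in\mathcal U_1$.

For $\theta\in\cB$, let $u\in\mathcal U_1$ be nearest to $H_\theta-H_0$. By Chebyshev's inequality, $|H_\theta-H_0-u|\le\epsilon_0/2$ outside a set of volume $\delta/2$. Hence $|\{|H_\theta|\le\epsilon_0/2\}|\le\delta$. Finally, $\epsilon_0\asymp R^{-3/(d-3)}$ and $N\asymp m_R$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reward}}\label{app:reward}
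\begin{proof}
We add ridgelet-type functions \citep{candes} with random signs. Until the last paragraph, constants depend only on $d$.

Let $\Psi$ be smooth, supported in $[-2,3]$, and equal to $t^n/n!$ on $[-1,2]$. Put $\psi=\Psi^{(n)}$, so that $\psi=1$ on $[-1,2]$. For small $h$, choose $\asymp h^{1-n}$ disjoint caps $V_j\subset S_+$ with centers $\omega_j$ and radius $h/(2\sqrt n)$. For integers $0\le l\le2\sqrt n/h$ and signs $\xi_{jl}$, define
\[
G_{jl}(s)=\frac h{\ell(s)}\int_{V_j}\psi(\omega^\top s/h-l)\,\mathrm d\omega,\qquad
\iota(w)=\frac{e_d}{\varpi(t)}\sum_{j,l}\xi_{jl}\ind\{\omega\in V_j\}\psi'(t/h-l).
\]
Then $\sup_w\|\iota(w)\|\le C$. Integrating in $t$ gives $\Phi\iota(s,1)=G(s):=\sum_{j,l}\xi_{jl}G_{jl}(s)$. It also gives $\Phi\iota(s,-1)=0$, because $\omega^\top s+t>0$ on the support of $\iota$. So $g=c\,\Phi\iota\in\cG_1$, and it suffices to prove the four bounds for $G$.

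For given $s$ and $j$, at most $C$ of the values $G_{jl}(s)$ are nonzero, and each is $O(h^n)$. The one with $l=\lfloor\omega_j^\top s/h\rfloor$ is at least $ch^n$. Therefore
\begin{equation}\label{eq:square}
\sum\nolimits_{j,l}G_{jl}(s)^2\asymp h^d\qquad\text{on }\Omega.
\end{equation}
We also claim that, for bounded $y$,
\begin{equation}\label{eq:bessel}
\sum\nolimits_{j,l}\Bigl(\int yG_{jl}\Bigr)^2\le Ch^{d+n}\|y\|_2^2.
\end{equation}
Let $F$ be the Fourier transform of $y/\ell$, extended by zero. Then
\[
a_l(\omega):=\int_\Omega\frac{y(s)}{\ell(s)}\psi(\omega^\top s/h-l)\,\mathrm ds=\frac1{2\pi}\int_\R F(-u\omega/h)\hat\psi(u)e^{-\mathrm iul}\,\mathrm du.
\]
The function $|\hat\psi(u)|^2|u|^{1-n}=|u|^{n+1}|\hat\Psi(u)|^2$ has a bounded $2\pi$-periodization. Parseval's identity and the Cauchy--Schwarz inequality thus give $\sum_la_l(\omega)^2\le C\int|F(u\omega/h)|^2|u|^{n-1}\mathrm du$. By polar coordinates and Plancherel's theorem, $\int\sum_la_l(\omega)^2\mathrm d\omega\le Ch^n\|y\|_2^2$. Since $(\int yG_{jl})^2\le Ch^{n+1}\int_{V_j}a_l^2\,\mathrm d\omega$, this proves \eqref{eq:bessel}. There are $O(h^{-n})$ pairs $(j,l)$, so duality gives $\|G\|_2\le Ch^{d/2}$ for every choice of signs.

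Now draw the signs uniformly at random. Khintchine's inequality and \eqref{eq:square} give $\E\|G\|_1\ge ch^{d/2}$. As $\|G\|_1\le Ch^{d/2}$ always, there is $c_d>0$ with $\mathbb P(\|G\|_1\ge c_dh^{d/2})\ge c_d$. By Hoeffding's inequality and \eqref{eq:bessel},
\[
\mathbb P\Bigl(\max_{y\in\cY}\Bigl|\int yG\Bigr|>\delta c_dh^{d/2}\Bigr)\le2|\cY|\exp(-c\delta^2h^{-n}).
\]
The function $G$ is $C$-Lipschitz. Hoeffding's inequality and \eqref{eq:square}, on a grid of mesh $h^{d/2}$, give $\|G\|_\infty\le Ch^{d/2}\log(1/h)$ with probability tending to one as $h\to0$.

Take $h=c_1\Delta^{2/d}$, with $c_1=c_1(d,\delta,C_0)$ so small that the two failure probabilities sum to less than $c_d$. Some choice of signs then satisfies all four bounds.
\end{proof}

\section{Auxiliary Lemmas}

Covering numbers below are taken in $L_2$ of a probability measure, with $\epsilon\in(0,1)$.

\begin{lemma}[{\citealp[Theorem 2.6.9]{vw}}]\label{lem:hull}
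If a class of functions bounded by one has $\epsilon$-covering numbers at most $C_0\epsilon^{-V}$, then its closed convex hull has $\epsilon$-covering numbers at most $\exp(C\epsilon^{-2V/(V+2)})$. Here $C$ depends only on $C_0$ and $V$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1.1]{rv}}]\label{lem:rv}
If a random vector has independent coordinates with densities at most $C_0$, then its orthogonal projection onto any $L$-dimensional subspace has density at most $(CC_0)^L$. Here $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[{\citealp{bartlett}; \citealp[Theorem 2.6.7]{vw}}]\label{lem:pdim}
Two-layer ReLU networks with a fixed architecture of $P$ parameters have pseudo-dimension $O(P\log P)$. A class of functions bounded by one with pseudo-dimension $V\ge1$ has $\epsilon$-covering numbers at most $(C/\epsilon)^{CV}$, for an absolute constant $C$.
\end{lemma}

\end{document}
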